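# The Price of a Rough Envelope in Generalized Spectral Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized spectral kernel is a positive combination of $K$ dilated and modulated copies of an envelope $h$. Every admissible envelope gives a dense family, and rough envelopes were introduced to save components. We ask what it costs to choose an envelope that is *too* rough. Let the envelope have Matérn-type smoothness $\nu$, let the target kernel have smoothness $\mu>\nu$, and put
$$\rho=\frac{2\mu\nu}{d(\mu-\nu)}.$$
We prove that, for each such target, the best uniform error on $\mathbb R^d$ decays with exponent exactly $\max(\rho,1/2)$. On a bounded window the exponent increases by $2\mu/d$. We obtain the order up to constants when $\rho\le 1/2$, when the envelope has compact support, and for half-integer Matérn envelopes on the line, where it is $(\log K/K)^\rho$. The obstruction is the positivity of the weights. Between Matérn kernels, signed weights give errors $e^{-c\sqrt K}$, and so does an envelope that is too smooth.

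## 1 Introduction

Spectral kernels are used to learn a covariance function without fixing its shape in advance. Kom Samo and Roberts (2015) proposed the *stationary generalized spectral kernels*
$$f(\tau)=\sum_{l=1}^K a_l\,h(\gamma_l\odot\tau)\cos(\omega_l\cdot\tau),\qquad a_l\ge0,\quad \gamma_l\in(0,\infty)^d,\quad \omega_l\in\mathbb R^d, \tag{1}$$
where $\odot$ is the entrywise product. A Gaussian envelope $h$ gives the spectral mixture kernels of Wilson and Adams (2013). Kom Samo and Roberts establish density for real weights $a_l$, and then require positive weights so that (1) is a valid kernel. They recommend Matérn envelopes, partly because a smooth envelope may need many components to imitate a rough kernel.

We study the opposite mistake. *How many components does a rough envelope need to imitate a smoother kernel?*

**Related work**

Density survives the restriction to positive weights (Shen et al., 2019), and holds in the uniform norm for integrable targets (Loper et al., 2021). Dowling et al. (2021) fit Matérn spectral mixtures to other kernels numerically. Density results cannot distinguish one envelope from another.

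Rates are known in the neighbouring cases. Pure cosines can be placed at random frequencies (Rahimi and Recht, 2007) or on a grid (Barnett et al., 2023). Keeping all low frequencies and few high ones is a classical device of nonlinear trigonometric approximation (DeVore and Temlyakov, 1995). Matérn kernels are Gaussian scale mixtures (Tronarp et al., 2018), and Darrow (2026) has found the sharp root-exponential rate for approximating them by sums of Gaussians. In none of these cases is the envelope rougher than the target.

The closest work concerns $d=1$ and $h(\tau)=e^{-|\tau|}$, where (1) is the Lorentzian pseudomode model of open quantum systems. Trivedi et al. (2021) prove that polynomially many modes suffice. Huang et al. (2025) attribute the inefficiency of this model to the heavy tails of Lorentzians, and contrast it with polylogarithmic counts for complex weights. We know of no matching lower bound, even in this case.

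Our contribution is to determine the rate, with lower bounds that hold for each individual target and for all choices of weights, frequencies and anisotropic scales. Section 2 gives the intuition and the statements, section 3 works out examples, and section 4 concludes. Full proofs are in the appendices.

## 2 Saturation of Generalized Spectral Kernels

### 2.1 Intuition and Background

We write $\hat\sigma(\tau)=\int e^{i\xi\cdot\tau}\sigma(d\xi)$ and $\langle\xi\rangle=\max(1,|\xi|)$. Let $\mathcal G_K(h)$ be the set of kernels (1). For a target $k$ and a window $T\in[1,\infty]$, put
$$E_K=\inf_{f\in\mathcal G_K(h)}\ \sup_{|\tau|\le T}|k(\tau)-f(\tau)|.$$
Unlike the original definition, ours neither requires $h>0$ nor confines the frequencies to the positive orthant.

**Definition 1.** A kernel is *regular of order* $\nu>0$ if it equals $\hat P$ for a smooth even probability density $P$ satisfying
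$$P(\xi)\ge c\langle\xi\rangle^{-2\nu-d},\qquad |\partial^\alpha P(\xi)|\le C_\alpha\langle\xi\rangle^{-2\nu-d-|\alpha|}\quad\text{for all }\alpha .$$

The Matérn kernel $M_\nu$, whose spectral density is proportional to $(1+|\xi|^2)^{-\nu-d/2}$, is regular of order $\nu$. After normalization, so are all nonzero members of $\mathcal G_K(M_\nu)$, and so is the product of $M_\nu$ with a nonzero smooth compactly supported kernel. By integration by parts, regular kernels decay faster than any power.

The following heuristic explains the exponent. If $K$ bumps cover the bulk of a spectrum without gaps, their widths $\gamma$ are at least about $K^{-1/d}$. They then leak a mass $(\gamma/R)^{2\nu}$ beyond frequency $R$, where the target has mass $R^{-2\mu}$. The leak overtakes the target at $R=\gamma^{-\nu/(\mu-\nu)}$. Positive weights cannot cancel the excess, which is of order $K^{-\rho}$. The alternative is to use much narrower bumps and leave gaps. The kernel then behaves like a sum of $K$ pure cosines, and its fluctuations have size $K^{-1/2}$.

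### 2.2 Stationary Kernels

The better of these two strategies is optimal. Below, constants depend on $h$ and $k$, but not on $K$ or $T$. Put
$$\Lambda=\max(1,K^{1/d}/T),\qquad r_K=\inf\{r\ge1:\ |h(\tau)|\le K^{-\rho}\text{ for }|\tau|\ge r\}.$$
Thus $\Lambda=1$ when $T=\infty$. We always have $r_K=K^{o(1)}$. For Matérn envelopes $r_K=O(\log K)$, and for compactly supported envelopes $r_K=O(1)$.

**Theorem 1.** *Let $h$ and $k$ be regular of orders $\nu$ and $\mu>\nu$ respectively. Let $K\ge2$ and $T\in[1,\infty]$.*

*(i) If $\rho\le1/2$, then $E_K\asymp\Lambda^{-2\mu}K^{-1/2}$.*

*(ii) If $\rho>1/2$, then*
$$c\,\Lambda^{-2\mu}K^{-\rho}\ \le\ E_K\ \le\ C\,\Lambda^{-2\mu}(r_K^d/K)^{\rho}.$$

*Proof.* Sketch: accuracy near the origin limits the widths of the components, and a large sieve inequality shows that narrow components cause fluctuations. For the upper bound, we absorb the tails leaked by each frequency octave into the higher octaves, and then discretize. The complete argument is in Appendix A. ∎

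Compactly supported envelopes attain the lower bound in (ii). The usual Matérn envelopes on the line attain the upper bound, so neither bound can be improved in general.

**Theorem 2.** *Let $d=1$ and $h=M_\nu$ with $\nu\in\{\frac12,\frac32,\frac52,\dots\}$. Let $k$ be regular of order $\mu>\nu$. For $K\ge2$ and $T\in[1,\infty]$,*
$$E_K\asymp\Lambda^{-2\mu}\left(\frac{\log K}{K}\right)^{\rho}.$$

*Proof.* Sketch: the Laplace transform of an approximant is rational, with positive residues. Such poles can be hidden to polynomial accuracy only in groups of at least $c\log K$. See Appendix B. ∎

The lower bound needs very little regularity of the target, and it persists for infinitely smooth targets.

**Theorem 3.** *Let $h$ be regular of order $\nu$ and let $T=\infty$.*

*(i) Let $k=\hat p$ be square integrable, where $p$ is an even probability measure with $p(|\xi|>R)=O(R^{-2\mu})$ for some $\mu>\nu$. Then $E_K\ge cK^{-\max(\rho,1/2)}$.*

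*(ii) If $k(\tau)=e^{-|\tau|^2/2}$, then $E_K=K^{-\max(2\nu/d,\,1/2)+o(1)}$.*

*Proof.* See Appendix C. ∎

**The role of positivity.** For comparison, we record a consequence of standard quadrature.

**Proposition 4.** *Let $h=M_\nu$, $k=M_\mu$ and $T=\infty$. If $\mu<\nu$, then $E_K\le Ce^{-c\sqrt K}$. If $\mu>\nu$, the same bound holds when real weights are allowed in (1).*

*Proof.* See Appendix D. ∎

Within the Matérn scale, therefore, an envelope that is too smooth reaches accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ components. One that is too rough needs a power of $1/\varepsilon$. Passing from real to positive weights preserves density, but can destroy the rate.

### 2.3 Nonstationary Kernels

With a stationary envelope, the nonstationary family of Kom Samo and Roberts consists of the kernels
$$f(x,y)=\sum_{l=1}^K a_l\,h(\gamma_l\odot(x-y))\sum_{i,j=1}^2\cos(\omega_l^i\cdot x-\omega_l^j\cdot y),\qquad a_l\ge0.$$
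The second frequency does not remove the obstruction.

**Corollary 5.** *The best uniform error of this family in approximating $k(x-y)$ on $\mathbb R^d\times\mathbb R^d$ lies between $E_{2K}$ and $E_K$, taken with $T=\infty$. It therefore obeys Theorems 1–3.*

*Proof.* Taking $\omega_l^1=\omega_l^2$ recovers $\mathcal G_K(h)$. Conversely, average $f(y+\tau,y)$ over $y$ in a ball whose radius tends to infinity. The terms with $\omega_l^i\neq\omega_l^j$ vanish. The limit lies in $\mathcal G_{2K}(h)$ and has no larger error. ∎

## 3 Examples

**Matérn envelopes.** The table lists the order of $E_K$ for $h=M_\nu$ and $k=M_\mu$. The row $d=2$ is determined up to a factor $(\log K)^{3/2}$, and the other rows up to constants.

| $d$ | $\nu$ | $\mu$ | $T=\infty$ | $T=1$ |
|---|---|---|---|---|
| 1 | 1/2 | 3/2 | $(\log K/K)^{3/2}$ | $K^{-3}(\log K/K)^{3/2}$ |
| 1 | 1/2 | 5/2 | $(\log K/K)^{5/4}$ | $K^{-5}(\log K/K)^{5/4}$ |
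| 1 | 3/2 | 5/2 | $(\log K/K)^{15/2}$ | $K^{-5}(\log K/K)^{15/2}$ |
| 2 | 1/2 | 3/2 | $K^{-3/4}$ | $K^{-9/4}$ |
| 3 | 1/2 | 3/2 | $K^{-1/2}$ | $K^{-3/2}$ |

The first two rows show that, on the whole space, a smoother target can be *harder*. The last row lies at the critical dimension $d=4\mu\nu/(\mu-\nu)$. From that dimension onwards, the rate on the whole space is the Monte Carlo rate.

**Lorentzian pseudomodes.** A fit $\sum_{l\le K}a_le^{-\gamma_lt-i\omega_lt}$ on $[0,T]$ with $a_l,\gamma_l>0$ has real part in $\mathcal G_K(M_{1/2})$. Conversely, each member of $\mathcal G_K(M_{1/2})$ is such a fit with at most $2K$ terms. For a regular target of order $\mu>1/2$, Theorem 2 therefore gives the optimal error of $K$ modes, uniformly in the time horizon $T\geq1$:
$$\min(1,T/K)^{2\mu}\,(\log K/K)^{2\mu/(2\mu-1)}\quad\text{up to constants}.$$

## 4 Conclusion

Errors in the smoothness of the envelope have very unequal costs. Between Matérn kernels, overestimating it costs polylogarithmically many components. Underestimating it costs polynomially many, with the exponent determined here. When the aim is to represent a kernel of unknown smoothness with few components, this favours the smoother envelope.

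One gap remains for Matérn envelopes. When $\rho>1/2$ and Theorem 2 does not apply, our bounds differ by a factor $(\log K)^{d\rho}$.

---

# Appendix

Throughout, $h=\hat P$, $k=\hat p$, and $Z$ is a random vector with density $P$. Note that $E_K\le1$, since $0\in\mathcal G_K(h)$.

## Appendix A. Proof of Th. 1

### A.1 Lower bound

Let $f\in\mathcal G_K(h)$ satisfy $|f-k|\le\varepsilon$ on $|\tau|\le T$, where $0<\varepsilon\le1$. Splitting each cosine into two exponentials and relabelling, we have $f=\hat S$ with
$$S=\sum_{l=1}^{2K}b_l\,\mathrm{Law}(\omega_l+\gamma_l\odot Z),\qquad b_l\ge0,\qquad \sum_l b_l=f(0)\le2 .$$
Define the leaked mass
$$W(s)=\sum_l b_l\Pr(|\gamma_l\odot Z|>s).$$
If $U_s$ is the union of the closed balls of radius $s$ about the $\omega_l$, then $S(U_s^c)\le W(s)$.

We need a high-pass filter. Fix an integer $n>\mu+d$ and a smooth radial probability density $\phi$ supported in $|t|\le1/(2n)$. Put $\psi=((1-\hat\phi)/2)^n$. Then $0\le\psi\le1$ and $\psi(\xi)\asymp\min(1,|\xi|^{2n})$. Also $\psi=\hat\lambda$ for a signed measure $\lambda$ of total variation at most $1$, supported in $|t|\le1/2$.

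Write $\psi_R=\psi(\cdot/R)$. Since $\widehat{\psi_RS}(\tau)=\int f(\tau+t/R)\lambda(dt)$, and similarly for $p$,
$$\big|\widehat{\psi_RS}(\tau)-\widehat{\psi_Rp}(\tau)\big|\le\varepsilon\qquad(R\ge1,\ |\tau|\le T/2).\tag{2}$$

**Lemma 6.** *Assume of the target only that $p(|\xi|>R)=O(R^{-2\mu})$. Then*
$$S(|\xi|>R)\le C(R^{-2\mu}+\varepsilon)\quad(R\ge1),$$
$$W(s)\le C\varepsilon^{1-\nu/\mu}s^{-2\nu}\quad(0<s\le\varepsilon^{-1/(2\mu)}).$$

*Proof.* As $n>\mu$, we have $\int\psi_R\,dp\le CR^{-2\mu}$. The first bound follows from (2) at $\tau=0$ and the positivity of $S$.

Since $Z$ is symmetric and $\max(|\omega+z|,|\omega-z|)\ge|z|$, we have $W(R)\le2S(|\xi|>R)$. If the $i$-th entry of $\gamma$ is the largest, then $|\gamma|_\infty|Z_i|\le|\gamma\odot Z|\le|\gamma|_\infty|Z|$. Hence
$$\Pr(|\gamma\odot Z|>s)\asymp\min\big(1,(|\gamma|_\infty/s)^{2\nu}\big).$$
It follows that $W(s)\le C(R/s)^{2\nu}W(R)$ for $s\le R$. Take $R=\varepsilon^{-1/(2\mu)}$. ∎

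The next lemma is a large sieve inequality, proved by the smoothing argument of Gallagher (1970).

**Lemma 7.** *If $\sigma$ is a finite positive measure and $U$ is a union of $N$ balls of radius $s$, then*
$$\sigma(U)\le C\sqrt{Ns^d}\,\|\hat\sigma\|_{L^2(|\tau|\le1/(2s))}.$$

*Proof.* Fix a Schwartz function $\Phi\ge0$ with $\Phi\ge1$ on the unit ball and $\hat\Phi$ supported in $|\tau|\le1/2$. Let $u=\sigma*\Phi(\cdot/s)$, and let $U'$ be the union of the balls with doubled radii. Then
$$cs^d\sigma(U)\le\int_{U'}u\le C\sqrt{Ns^d}\,\|u\|_2.$$
Apply Plancherel's theorem, noting that $\hat u(\tau)=s^d\hat\Phi(s\tau)\hat\sigma(\tau)$. ∎

Now let $k$ be regular. Take $s=\Lambda K^{-1/d}$, so that $1/T\le s\le1$. Take $\Omega=A\Lambda$, with $A\ge1$ to be chosen, and $\sigma=\psi_\Omega S$. Definition 1 gives
$$\int\psi_\Omega p\ge c\Omega^{-2\mu},\qquad \|\psi_\Omega p\|_2\le C\Omega^{-2\mu-d/2}.$$
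By (2), Lemma 7 and Plancherel's theorem,
$$c\Omega^{-2\mu}-\varepsilon\le\sigma(U_s)+W(s)\le C\sqrt K\,\varepsilon+CA^{-d/2}\Omega^{-2\mu}+W(s).$$
Fix $A$ large enough to absorb the middle term on the right. Lemma 6 then yields
$$c\Lambda^{-2\mu}\le\sqrt K\,\varepsilon+\varepsilon^{1-\nu/\mu}\Lambda^{-2\nu}K^{2\nu/d}.$$
One of the two terms is at least half the left side. So either $\varepsilon\ge c\Lambda^{-2\mu}K^{-1/2}$ or $\varepsilon\ge c\Lambda^{-2\mu}K^{-\rho}$. This proves both lower bounds.

### A.2 A positive deconvolution

Correcting a mixing density by iteration is a known device for light-tailed components (Kruijer et al., 2010). Here the correction must also absorb tails heavier than those of the target.

Fix an integer $m\ge4d\rho+4\mu+2d$. Put $\beta=\nu/(\mu-\nu)$, so that $2\mu\beta=d\rho$. For small $\theta,g\in(0,1)$, set $R=\theta\Lambda g^{-\beta}$, and assume $g$ is small enough that $R\ge2\Lambda$ and $g^{1/4}\le1/8$.

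We use the indices $j\ge0$ with $2^j\le R$. Call $j$ *low* if $2^j<\Lambda$, and *high* otherwise. Define scalar widths by $\gamma_j=0$ for low $j$, and for high $j$ by
$$\gamma_j=g_j2^j,\qquad g_j=g\,(2^j/\Lambda)^{1/(2\beta)}\in[g,\sqrt g].$$

**Lemma 8.** *There are $\theta,g_0>0$, independent of $\Lambda$, with the following property. For $g\le g_0$ there are even functions $q_j\ge0$ of class $C^m$, supported in $|\xi|\le2^{j+1}$, such that*
$$|\partial^\alpha q_j|\le C2^{-j(2\mu+d+|\alpha|)}\qquad(|\alpha|\le m),\tag{3}$$
$$\sup_{\tau\in\mathbb R^d}\Big|k(\tau)-\sum_jh(\gamma_j\tau)\hat q_j(\tau)\Big|\le C\Lambda^{-2\mu}g^{d\rho}.$$

*Proof.* Let $\chi_0$ be smooth and radially non-increasing, equal to $1$ on $|\xi|\le1$ and to $0$ on $|\xi|\ge2$. For $j\geq1$ put $\chi_j=\chi_0(2^{-j}\cdot)-\chi_0(2^{1-j}\cdot)\ge0$. The sum $\chi=\sum_j\chi_j$ equals $1$ on $|\xi|\le R/2$.

Let $\varphi$ be smooth, even and supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,m-1$. For high $j$, let $\varphi_j$ be its mass-preserving dilation by $g^{1/4}2^j$. Let $P_j$ be the density of $\gamma_jZ$, and put $D_j=P_j*\varphi_j-\varphi_j$. Averaging translates of $\varphi_j$ gives
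$$\|D_j\|_1\le C\eta(g),\qquad \eta(g):=\mathbb E\min(1,g^{1/4}|Z|)\to0\quad(g\to0).\tag{4}$$
Definition 1 gives
$$|\partial^\alpha D_j(x)|\le C\gamma_j^{2\nu}|x|^{-2\nu-d-|\alpha|}\qquad(|x|\ge2^{j-2},\ |\alpha|\le m).\tag{5}$$

We work in the Banach space of even $C^m$ functions with finite norm
$$\|q\|=\max_{|\alpha|\le m}\sup_\xi\frac{\langle\xi\rangle^{|\alpha|}|\partial^\alpha q(\xi)|}{w(\xi)},\qquad w=\langle\xi\rangle^{-2\mu-d}+R^{2\nu-2\mu}\langle\xi\rangle^{-2\nu-d}.$$
We have $\|p\|\le C$, and $w\asymp p$ on $|\xi|\le2R$. Define
$$\mathcal Eq=\sum_{j\text{ high}}D_j*(\chi_jq).$$

Suppose $\|q\|\le1$. Then $\chi_jq$ satisfies (3), and $\|\chi_jq\|_1\le C2^{-2\mu j}$. We split $\partial^\alpha\mathcal Eq(\xi)$ into three groups of terms. The constants in these three estimates do not depend on $\theta$, $g$ or $\Lambda$.

- At most seven indices satisfy $2^{j-3}\le\langle\xi\rangle\le2^{j+3}$. By (3) and (4), they contribute at most $C\eta(g)\langle\xi\rangle^{-2\mu-d-|\alpha|}$.

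- If $\langle\xi\rangle<2^{j-3}$, then (5) bounds the $j$-th term by $Cg_j^{2\nu}2^{-j(2\mu+d+|\alpha|)}$. These terms sum to at most $Cg^{\nu}\langle\xi\rangle^{-2\mu-d-|\alpha|}$.

- If $\langle\xi\rangle>2^{j+3}$, then (5) bounds the $j$-th term by $C2^{-2\mu j}\gamma_j^{2\nu}\langle\xi\rangle^{-2\nu-d-|\alpha|}$. Moreover,
$$\sum_{j\text{ high}}2^{-2\mu j}\gamma_j^{2\nu}=g^{2\nu}\Lambda^{2\nu-2\mu}\sum_{j\text{ high}}(2^j/\Lambda)^{\nu-\mu}\le C\theta^{2\mu-2\nu}R^{2\nu-2\mu}.$$

Thus $\|\mathcal E\|\le C(\eta(g)+g^\nu+\theta^{2\mu-2\nu})$. For small $\theta$ and $g_0$, the Neumann series defines $q=(I+\mathcal E)^{-1}p$, with $\|q-p\|\le C\|\mathcal E\|$. Since $w\asymp p$ on $|\xi|\le2R$, we may fix $\theta$ and $g_0$ so that $q\ge0$ there. Then $q_j=\chi_jq$ is non-negative and satisfies (3).

Let $P_j=\delta_0$ for low $j$. The equation $q+\mathcal Eq=p$ gives
$$\sum_jP_j*q_j-p=-(1-\chi)q+\sum_{j\text{ high}}(P_j-\delta_0)*(q_j-\varphi_j*q_j).$$
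The first term has $L^1$ norm at most
$$C\int_{|\xi|\ge R/2}w\le CR^{-2\mu}\le C\Lambda^{-2\mu}g^{d\rho}.$$
By Taylor's formula and the vanishing moments, $\|q_j-\varphi_j*q_j\|_1\le Cg^{m/4}2^{-2\mu j}$. So the second term has norm at most $C\Lambda^{-2\mu}g^{m/4}$, and $m/4\ge d\rho$. Taking Fourier transforms finishes the proof. ∎

### A.3 Discretization

We use the following consequence of the character sum bound of Katz (1989), stated by Andersson (2007, Lemma 1). *For each prime $Q$ and integer $n\ge2$, there are real numbers $y_1,\dots,y_Q$ such that*
$$\Big|\sum_{a=1}^Qe^{2\pi i\ell y_a}\Big|\le(n-1)\sqrt Q\qquad\text{for all integers }1\le\ell\le Q^n-2.\tag{6}$$

**Lemma 9.** *Let $u\ge0$ be even and supported in $|\xi|\le2$, with $\|u\|_{C^m}\le1$ for some $m\ge d+1$. Let $N\ge1$, and fix an integer $B\ge1$. There is a non-negative combination $v$ of cosines, with $v(0)\le C$, meeting either of the following specifications:*

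*(a) at most $CN^d$ terms, and $|v-\hat u|\le CN^{-m}$ on $|\tau|\le N$;*

*(b) at most $CN$ terms, and $|v-\hat u|\le C_BN^{-1/2}$ on $|\tau|\le N^B$.*

*Proof.* We have $|\hat u(\tau)|\le C\langle\tau\rangle^{-m}$, so Poisson summation applies. For (a), take
$$v(\tau)=N^{-d}\sum_{z\in\mathbb Z^d}u(z/N)\cos(z\cdot\tau/N)=\sum_{\kappa\in\mathbb Z^d}\hat u(\tau+2\pi N\kappa).$$
For $|\tau|\le N$, the terms with $\kappa\ne0$ sum to $O(N^{-m})$.

For (b), take a prime $Q\in[N,2N]$, and put $b=Q^B$ and $n=dB+1$. With $y_a$ from (6), set
$$x_a=y_a(1,b,\dots,b^{d-1}),\qquad c_\kappa=Q^{-1}\sum_ae^{-2\pi i\kappa\cdot x_a}.$$
If $0<|\kappa|_\infty<b$, the integer $\sum_i\kappa_ib^{i-1}$ is nonzero and has modulus at most $b^d-1\le Q^n-2$. Hence $|c_\kappa|\le dB/\sqrt Q$ for these $\kappa$. Take
$$v(\tau)=\frac1Q\sum_a\sum_{z\in\mathbb Z^d}u(x_a+z)\cos((x_a+z)\cdot\tau)=\operatorname{Re}\sum_{\kappa}c_\kappa\,\hat u(\tau+2\pi\kappa).$$
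The first sum has at most $5^dQ$ nonzero terms. In the second, the terms with $0<|\kappa|_\infty<b$ contribute $O_B(N^{-1/2})$. For $|\tau|\le b$, those with $|\kappa|_\infty\ge b$ contribute $O(b^{d-m})=O(1/N)$. ∎

### A.4 Upper bound

Let $K$ be large. Apply Lemma 8 with
$$g=K^{-1/(2d\rho)}\ \text{ in case (i)},\qquad g=r_KK^{-1/d}\ \text{ in case (ii)}.$$
In both cases $g\to0$, and the bound to be proved is $C\Lambda^{-2\mu}g^{d\rho}$.

By (3), $\hat q_j(\tau)=C2^{-2\mu j}\hat u_j(2^j\tau)$ with $u_j$ as in Lemma 9. We replace each $\hat u_j$ by a cosine sum $v_j$ from that lemma, with a parameter $N_j$. Note that $|v_j-\hat u_j|\le C$ everywhere.

*Low indices.* These occur only if $\Lambda>1$, in which case $T=K^{1/d}/\Lambda$ is finite. Use (a) with $N_j=\max(2^jT,K^{1/(2d)})$. The number of terms is $O(K+\sqrt K\log K)$. The error on the window is $O(K^{-m/(2d)})$, which suffices by the choice of $m$ and because $\Lambda\le K^{1/d}$. On a bounded window, a component of width $0$ is a uniform limit of components of positive width.

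*High indices in case (ii).* Use (a) with $N_j=r_K/g_j\ge g^{-1/2}$. The number of terms is at most $CK\sum_j(2^j/\Lambda)^{-d/(2\beta)}\le CK$. If $|2^j\tau|\le N_j$, then $|v_j-\hat u_j|(2^j\tau)\le Cg^{m/2}$. Otherwise $|\gamma_j\tau|>r_K$, and so $|h(\gamma_j\tau)|\le K^{-\rho}\le g^{d\rho}$. Either way, the $j$-th error is at most $C2^{-2\mu j}g^{d\rho}$. These errors sum to at most $C\Lambda^{-2\mu}g^{d\rho}$.

*High indices in case (i).* Use (b) with $N_j=K(2^j/\Lambda)^{-2\mu}$, which takes $O(K)$ terms. Since $(R/\Lambda)^{2\mu}\le g^{-d\rho}=\sqrt K$, we have $N_j\ge\sqrt K$. Fix $B$ so that $gK^{B/2}\ge K$. If $|2^j\tau|>N_j^B$, then $|\gamma_j\tau|\ge K$ and $|h(\gamma_j\tau)|\le C/K$. So, for every $\tau$, the $j$-th error is at most
$$C2^{-2\mu j}N_j^{-1/2}=C\Lambda^{-2\mu}K^{-1/2}(2^j/\Lambda)^{-\mu}.$$
These errors sum to at most $C\Lambda^{-2\mu}K^{-1/2}$.

We have reached the required error with at most $C_0K$ components. Now replace $K$ by $\lfloor K/C_0\rfloor$. This changes $\Lambda$ by a bounded factor and does not increase $r_K$. Bounded values of $K$ are covered by $E_K\le1$. ∎

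## Appendix B. Proof of Th. 2

Here $\rho>2\nu\ge1$. Theorem 1 gives the upper bound, and the lower bound for bounded $K$.

Put $L=\log K$, $B=4\mu+4$ and $c_0=\min(1,(\rho-1)/2)$. Fix an integer $m>2\mu+2$. For $A\ge2$ and $0<\eta\le1$, set
$$s=B\Lambda L/K,\qquad \Omega=A\Lambda,\qquad w_0=s\,\Omega^{-2\mu-1},\qquad \varepsilon=\eta\Lambda^{-2\mu}(L/K)^\rho.$$
The number $w_0$ is comparable to the target's spectral mass in an interval of length $s$ near $\Omega$. We will choose $A$ large, then $\eta$ small, then $K$ large. *All constants $c,C,c_1$ below are independent of $A$ and $\eta$.*

Since $1\le\Lambda\le K$ and $\Lambda T\ge K$, for large $K$ we have, uniformly in $T$,
$$sT\ge BL,\qquad w_0\ge K^{-2\mu-1},\qquad (s/\Omega)^m\le w_0/K,\qquad \varepsilon\le K^{-c_0}w_0.\tag{7}$$

Suppose that some $f\in\mathcal G_K(h)$ has error at most $\varepsilon$. Use the notation of A.1, and put $z_l=\omega_l+i\gamma_l$. As $s\le\Lambda\le\varepsilon^{-1/(2\mu)}$, Lemma 6 gives
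$$W(s)\le C\eta^{1-\nu/\mu}\Lambda^{-2\mu}.\tag{8}$$

**Step 1: every interval carries mass.** Let $\Phi$ be as in Lemma 7, and put $\phi(y)=(1-y^2)\Phi(ay)/\|\Phi\|_\infty$. For a fixed large $a$, we have $\int\phi>0$ and $\phi\le\mathbf 1_{[-1,1]}$, and $\hat\phi$ is supported in $[-a,a]$. Since $sT\ge a$ for large $K$,
$$S([x-s,x+s])\ge s\int\phi(y)p(x+sy)\,dy-C\varepsilon.$$
Let $x\in[\Omega,2\Omega]$. For $|sy|\le\Omega/2$ we have $|p(x+sy)-p(x)|\le Cs|y|\Omega^{-2\mu-2}$. The integral of $|\phi|$ over the remaining $y$ is $O((s/\Omega)^m)$. By (7) and $s\le BL$, the right side is therefore $sp(x)\int\phi+o(w_0)$. Hence
$$S([x-s,x+s])\ge2c_1w_0\qquad(\Omega\le x\le2\Omega).\tag{9}$$

**Step 2: choice of an interval.** We bound the means of three functions of $x\in[\Omega,2\Omega]$.

First, $D(x)=\#\{l:|z_l-x|\le20s\}$ has mean at most $80Ks/\Omega\le CL/A$.

Second, consider
$$V(x)=\sum_lb_l(1+|z_l-x|/s)^{-m-1}.$$
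The terms with $|\omega_l|\le\Omega/2$ total at most $C(s/\Omega)^{m+1}\le Cw_0$. By symmetry of $Z$ and Lemma 6, the other terms have total weight at most $2S(|\xi|>\Omega/2)\le C\Omega^{-2\mu}$. Each has mean at most $Cb_ls/\Omega$. So $V$ has mean at most $Cw_0$.

Third, let $S'$ be the part of $S$ arising from outcomes in which $\gamma_l>s$ or $|\gamma_lZ|>s$. Its mass is at most $CW(s)$. By (8), the mean of $S'([x-s,x+s])$ is at most $C\eta^{1-\nu/\mu}A^{2\mu}w_0$. Given $A$, choose $\eta$ so that this is at most $c_1w_0/4$.

By Markov's inequality, there is an $x$ at which all three functions are at most four times these bounds. The mass of $S-S'$ in $[x-s,x+s]$ comes only from components with $|z_l-x|\le3s$. With (9), we obtain
$$D:=D(x)\le CL/A,\qquad V(x)\le Cw_0,\qquad \sum_{|z_l-x|\le3s}b_l\ge c_1w_0.\tag{10}$$

**Step 3: a small rational function.** For $t\ge0$ we have $h(t)=e^{-t}\sum_{j=0}^ne_jt^j$, where $n=\nu-\frac12$ and $e_0=1$. Write $z=x-2is+s\zeta$, and let $\zeta_l$ be the value of $\zeta$ corresponding to $z_l$. For $|\zeta|\le1$ define
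$$G(\zeta)=\frac{s^{m+1}}{w_0}\int_0^\infty t^mf(t)e^{-izt}\,dt=\sum_l\frac{b_l}{w_0}\sum_{j=0}^n\frac{e_j\,(m+j)!\,(\gamma_l/s)^j}{(i(\zeta-\zeta_l))^{m+j+1}}.\tag{11}$$
The right side extends $G$ to a rational function. We claim that
$$|G(\zeta)|\le CK^{-c_0}\qquad(|\zeta|\le1).\tag{12}$$

On this disc $|e^{-izt}|\le e^{-st}$. Also $|f-k|\le3$ everywhere. Replacing $f$ by $k$ in the integral therefore changes $G$ by at most $C(\varepsilon+e^{-sT/2})/w_0$, which is $O(K^{-c_0})$ by (7). Next,
$$\Big|\int_0^\infty t^mk(t)e^{-izt}dt\Big|=m!\,\Big|\int\frac{p(\xi)\,d\xi}{(z-\xi)^{m+1}}\Big|.$$
Split $p=p_1+p_2$ by a smooth cutoff at scale $\Omega$, with $p_1$ supported in $[\Omega/4,4\Omega]$ and $p_2=0$ on $[\Omega/2,3\Omega]$. The contribution of $p_2$ is at most $C\Omega^{-m-1}$. After $m$ integrations by parts, that of $p_1$ is at most $s^{-1}\|p_1^{(m)}\|_1\le Cs^{-1}\Omega^{-m}$. Multiplying by $s^{m+1}/w_0$ and using (7) proves (12).

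**Step 4: few poles cannot be hidden.** As $\operatorname{Im}\zeta_l=2+\gamma_l/s$, we have
$$|\zeta_l|\ge\max\big(2,\ \gamma_l/s,\ |z_l-x|/s\big).$$
In particular, at most $D$ indices satisfy $|\zeta_l|\le20$. Put
$$H(\zeta)=G(\zeta)\prod_{|\zeta_l|\le20}(\zeta-\zeta_l)^{m+n+1}.$$
This function is holomorphic on a neighbourhood of $|\zeta|\le14$. On that disc, the $l$-th term of (11) contributes to $H$ at most
$$C^{D+1}(b_l/w_0)(1+|z_l-x|/s)^{-m-1}.$$
Indeed, if $|\zeta_l|\le20$ its denominators are cancelled by the product, and otherwise $|\zeta-\zeta_l|\ge0.3|\zeta_l|$.

By (10), $|H|\le C^{D+1}$ on $|\zeta|\le14$. By (12), $|H|\le C^{D+1}K^{-c_0}$ on $|\zeta|\le1$. Hadamard's three circles theorem gives
$$|H|\le C^{D+1}K^{-c_0\vartheta}\quad\text{on }|\zeta|\le7,\qquad \vartheta=\log2/\log14.$$

By Chebyshev's theorem, a monic polynomial of degree at most $D$ attains modulus at least $4^{-D}$ on any interval of length $1$. So some $r\in[6,7]$ satisfies $\prod_{|\zeta_l|\le20}\big|r-|\zeta_l|\big|\ge4^{-D}$. On the circle $|\zeta|=r$ we then have $|G|\le C^{D+1}K^{-c_0\vartheta}$.

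Only the terms with $j=0$ in (11) contribute to the residues of $\zeta^mG$, and their contributions all have the same phase. Since $|z_l-x|\le3s$ implies $|\zeta_l|\le5$, (10) gives
$$c_1\le\frac{m!}{w_0}\sum_{|\zeta_l|<r}b_l=\frac1{2\pi}\Big|\oint_{|\zeta|=r}\zeta^mG(\zeta)\,d\zeta\Big|\le C^{D+1}K^{-c_0\vartheta}\le CK^{C/A-c_0\vartheta}.$$
Choose $A$ so that the last exponent is negative. For large $K$ this is a contradiction, and hence $E_K\ge\varepsilon$. ∎

## Appendix C. Proof of Th. 3

(i) Use the notation of A.1. Apply Lemmas 6 and 7 with $\sigma=S$ and $s=\delta K^{-1/d}$, where $0<\delta\le1$. This gives
$$1-\varepsilon\le S(U_s)+W(s)\le C\sqrt K\,\varepsilon+C\delta^{d/2}\|k\|_2+C\varepsilon^{1-\nu/\mu}\delta^{-2\nu}K^{2\nu/d}.$$
Fix $\delta$ so that the middle term is at most $1/2$. Then either $\varepsilon\ge cK^{-1/2}$ or $\varepsilon\ge cK^{-\rho}$.

(ii) Part (i) applies with every $\mu>\nu$, and $\rho\to2\nu/d$ as $\mu\to\infty$. This gives the lower bound.

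For the upper bound, fix $0<a<2\nu$. Since $\mathbb E|Z|^a<\infty$, the function $h$ differs from its Taylor polynomial of degree $\lfloor a\rfloor$ by $O(|\tau|^a)$. Inverting this polynomial to the same degree gives an even polynomial $Y$ with
$$Y(0)=1,\qquad \deg Y\le a,\qquad |h(\tau)Y(\tau)-1|\le C|\tau|^a\quad(\tau\in\mathbb R^d).$$

For small $g>0$, write $k(\tau)Y(g\tau)=\hat q(\tau)$. Then $q(\xi)=p(\xi)(1+O(g\langle\xi\rangle^a))$, where $p$ is the standard Gaussian density. Put $L=\log(1/g)$ and $u(\xi)=L^dq(L\xi)\chi_0(\xi)$. For small $g$, the function $u$ is even and non-negative, $\|u\|_{C^m}\le C_mL^{d+m}$ for every $m$, and
$$\sup_\tau|k(\tau)-h(g\tau)\hat u(L\tau)|\le Cg^a.$$

We discretize $u/\|u\|_{C^m}$ in two ways.

- Use Lemma 9(a) with $N=K^{1/d}$, $g=K^{-(1-\delta)/d}$ and $m$ large, where $0<\delta<1$. When $|L\tau|>N$, we have $|g\tau|\ge K^{\delta/d}/L$, so $h(g\tau)$ is smaller than any power of $1/K$. The total error is $O(K^{-a(1-\delta)/d})$.

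- Use Lemma 9(b) with $N=K$, $g=K^{-1/(2a)}$ and $B>1/(2a)$. The same argument gives a total error $K^{-1/2+o(1)}$.

Both constructions use $O(K)$ components. Let $a\uparrow2\nu$ and $\delta\downarrow0$. ∎

## Appendix D. Proof of Prop. 4

Let $\mu<\nu$. The spectral density of $M_\nu(\gamma\tau)$ is a constant multiple of $\gamma^{2\nu}(\gamma^2+|\xi|^2)^{-\nu-d/2}$. The beta integral
$$(1+|\xi|^2)^{-\mu-d/2}=c\int_0^\infty t^{\nu-\mu-1}(1+t+|\xi|^2)^{-\nu-d/2}\,dt$$
therefore gives, for some $c'>0$,
$$M_\mu(\tau)=c'\int_{\mathbb R}e^{(\nu-\mu)u}(1+e^u)^{-\nu}M_\nu\big(\sqrt{1+e^u}\,\tau\big)\,du.$$

We have $M_\nu(\tau)=\mathbb E\exp(-|\tau|^2/(4X))$, where $X$ is gamma distributed with shape $\nu$ and unit scale. Hence the integrand is holomorphic in $|\operatorname{Im}u|<\pi/2$. It is bounded there by $e^{-\min(\mu,\nu-\mu)|\operatorname{Re}u|}$, uniformly in $\tau$.

For such an integrand, the trapezoidal rule with step $\delta\le1$ has error $O(e^{-c/\delta})$ (Trefethen and Weideman, 2014, Theorem 5.1). Keeping only the $K$ nodes nearest to the origin adds $O(e^{-cK\delta})$. The weights are positive, so $\delta=K^{-1/2}$ proves the first claim.

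Now let $\mu>\nu$, and fix an integer $n>\mu-\nu$. The map $t\mapsto(t+|\xi|^2)^{-\nu-d/2}$ is smooth from $(0,\infty)$ to $L^1(\mathbb R^d)$. Its $n$-th derivative is a nonzero multiple of $(t+|\xi|^2)^{-\nu-n-d/2}$. By finite differences, each dilate of $M_{\nu+n}$ is thus a uniform limit of real combinations of $n+1$ dilates of $M_\nu$. Apply the construction above with envelope $M_{\nu+n}$ and $\lfloor K/(n+1)\rfloor$ nodes. ∎
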